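\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}

\title{Corridor Geometry without ODE Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A corridor is a region of a loss surface in which the gradient flow moves along straight lines at constant speed. Dherin and Rosca characterized corridors in two ways: the Hessian annihilates the gradient, and gradient descent reproduces the flow exactly. We prove both results for all twice differentiable losses using only elementary calculus. The lines are constructed by maximizing over a compact set and taking one small gradient step, which replaces the existence theory of differential equations. The result on gradient descent follows from the definition, with no Hessian and no Taylor expansion. For the Hessian criterion the saving is in prerequisites, not in length: once the flow is granted, a classical two-line computation suffices, and we do not improve on it.
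\end{abstract}

\section{Introduction}

Gradient descent (GD) is often studied through the gradient flow (GF) that it discretizes, and the gap between the two is a known source of implicit regularization \citep{barrett}. It is therefore natural to ask where the gap closes. After \citet{rosca} gave a sufficient condition, \citet{corridor} answered the question completely. They call a region a \textbf{corridor} when the GF crosses it along straight lines at constant speed. Their main theorem says that corridors are the regions where the product $Hg$ of the Hessian and the gradient is zero \citep[Theorem~2.11]{corridor}. From it they deduce that corridors are the regions where GD steps on the GF \citep[Theorem~3.1]{corridor}.

Their argument takes the GF as given. For a loss that is only twice differentiable, this is the deepest step. The hypothesis does not make the gradient locally Lipschitz, so the standard justification is Peano's existence theorem, usually proved through the Arzel\`a--Ascoli theorem. A second route, which avoids Peano's theorem, goes through the work of \citet{cc} on the eikonal equation.

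The contribution of this note is \textit{a proof of both characterizations that needs neither of these tools}. When $Hg=0$, a GD step of size $s$ changes the gradient by only $o(s)$, so an approximate line of steepest descent can always be pushed a little further. This produces the lines directly. That there are no other solutions follows from the classical formula for the acceleration of the GF, which our proof shares with \citep{corridor}. Section~\ref{sec:earlier} sets out what is saved and what is borrowed.

\section{Corridors}

In this section we recall the notion of corridor and prove the Hessian criterion. Let $U\subset\R^n$ be a domain; we use only that it is open. Let $E:U\to\R$ be a loss with gradient $g=\nabla E$. A loss on $\R^n$ is covered by restriction. We call $E$ twice differentiable if $g$ is differentiable at every point, and we write $H$ for the derivative of $g$. We do not assume that $H$ is continuous or locally bounded.

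A \emph{solution} of the GF is a differentiable curve $\theta:[0,T]\to U$, with $T>0$, such that $\dot\theta=-g(\theta)$. Derivatives at the endpoints are one-sided. Solutions on other intervals reduce to these by restriction and a shift of time.

\begin{definition}\label{def:corridor}
The domain $U$ is a \textbf{corridor} if the GF from each of its points is a straight line traveled at constant speed. That is,
\begin{itemize}
\item[(a)] a solution starts at each point of $U$, and
\item[(b)] every solution has the form $\theta(t)=\theta(0)+tw$ for some vector $w$.
\end{itemize}
\end{definition}

This is the definition of \citep{corridor} with (a) written out. There, (a) is presupposed for every loss, and it is used when the proof lets $\theta(0)$ range over $U$. We will derive it from $Hg=0$. Remark~\ref{rem:peano} covers the variant in which (a) is neither required nor presupposed.

\subsection{Two examples}

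The first example, taken from \citep{corridor}, shows how far a line can be expected to extend. The second shows why the Picard--Lindel\"of theorem does not supply (a) in general.

\begin{example}(Cone.)
For $E(\theta)=\|\theta\|$ on $U=\R^n\setminus\{0\}$, the gradient $g=\theta/\|\theta\|$ is constant on rays, so $Hg=0$. At the point $a-tg(a)$ the gradient equals $g(a)$ if $t<\|a\|$, and $-g(a)$ if $t>\|a\|$. We must therefore ask that a whole segment lie in $U$, and not only its endpoints.
\end{example}

\begin{example}(Unbounded Hessian.)
The loss $E(\theta)=\int_0^\theta s^2\sin(s^{-2})\,ds$ is twice differentiable on $\R$. Its second derivative is unbounded near $0$, so its gradient is not Lipschitz there.
\end{example}

\subsection{Characterizing corridors: an elementary proof}

We first construct the lines.

\begin{lemma}\label{lem:line}
Let $E$ be twice differentiable, with $Hg=0$ on $U$. Let $a\in U$ and $v=g(a)$. If the segment $S=\{a-tv: 0\le t\le T\}$ lies in $U$, then $g=v$ on $S$.
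\end{lemma}

\begin{proof}
Take $\varepsilon>0$ so small that the closed $\varepsilon T^2$-neighborhood of $S$ lies in $U$. Since $g$ is continuous, the pairs $(t,y)$ with $0\le t\le T$ and
\begin{equation}\label{eq:tube}
\|y-(a-tv)\|\le\varepsilon t^2,\qquad \|g(y)-v\|\le\varepsilon t
\end{equation}
form a compact set. It contains $(0,a)$. Choose a pair in it with $t$ maximal.

If $t<T$, take a GD step $y'=y-sg(y)$. Then $g(y')=g(y)+o(s)$, because $H(y)g(y)=0$. So for small $s\in(0,T-t]$,
\[
\|y'-(a-(t+s)v)\|\le\varepsilon t^2+s\,\varepsilon t\le\varepsilon(t+s)^2,
\qquad
\|g(y')-v\|\le\varepsilon t+\varepsilon s .
\]
Thus $(t+s,y')$ satisfies \eqref{eq:tube}, contradicting maximality.

Hence $t=T$. Letting $\varepsilon\to0$ in \eqref{eq:tube} gives $g(a-Tv)=v$ by continuity. The same argument applies to every smaller $T$.
\end{proof}

We can now prove the main theorem of \citep{corridor}.

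\begin{theorem}[Dherin and Rosca]\label{thm:main}
Let $E$ be twice differentiable. Then $U$ is a corridor if and only if $Hg=0$ on $U$.
\end{theorem}

\begin{proof}
By the chain rule, every solution satisfies
\begin{equation}\label{eq:acc}
\ddot\theta=-H(\theta)\dot\theta=H(\theta)g(\theta).
\end{equation}
In a corridor, each point starts a solution with $\ddot\theta=0$, so $Hg=0$ on $U$. Conversely, suppose $Hg=0$. Then \eqref{eq:acc} gives (b). By Lemma~\ref{lem:line}, the line $t\mapsto a-tg(a)$ is a solution for small $t\ge 0$, for any $a\in U$. This gives (a).
\end{proof}

\begin{remark}\label{rem:peano}
The theorem also holds if corridors are defined by (b) alone. Peano's theorem states that a continuous vector field on an open subset of $\R^n$ has a local integral curve through every point \citep[Chapter~II]{hartman}. It makes (a) automatic, so the two definitions describe the same domains. For this variant we do need the citation. Some existence argument is unavoidable there, because the statement then asserts that a solution violating (b) exists whenever $Hg$ is not identically zero.
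\end{remark}

\section{Corridors are where gradient descent is exact}

We turn to the GD iterates $\theta_{k+1}=\theta_k-hg(\theta_k)$. As in \citep{corridor}, they are compared with the GF for all starting points and all learning rates, while the trajectory stays in $U$. Precisely, \emph{GD steps on the GF} in $U$ if (a) holds and, for every solution $\theta:[0,T]\to U$ and every $h>0$, the iterates from $\theta_0=\theta(0)$ satisfy $\theta_k=\theta(kh)$ whenever $kh\le T$.

The next result is \citep[Theorem~3.1]{corridor}, with one derivative fewer. Its proof does not use Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:gd}
Let $E$ be differentiable. Then $U$ is a corridor if and only if GD steps on the GF in $U$.
\end{theorem}

\begin{proof}
A solution of the form (b) coincides with its tangent line:
\[
\theta(t+h)=\theta(t)+h\dot\theta(t)=\theta(t)-hg(\theta(t)).
\]
So the points $\theta(kh)$ obey the GD recursion. Conversely, the case $k=1$ reads $\theta(h)=\theta(0)-hg(\theta(0))$ for all $h\in(0,T]$, and this is (b).
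\end{proof}

The proof treats one solution at a time, so it is unchanged if (a) is dropped on both sides. The linear decrease of the loss in a corridor \citep[Proposition~2.10]{corridor} also follows at once, since $\frac{d}{dt}E(\theta(t))=-\|\dot\theta(t)\|^2$ is constant by (b).

\section{Connection to earlier proofs}\label{sec:earlier}

\textbf{The proof through the flow.} Identity \eqref{eq:acc} is \citep[Lemma~2.8]{corridor}, written as an acceleration. It is the classical test for the integral curves of a vector field to be straight. Recent uses appear in the study of generative flows; see \citet[Appendix~A.1]{khan} and \citet[Section~2]{tsimpos}. The identity describes solutions but does not produce any, so this route must import an existence theorem. Lemma~\ref{lem:line} replaces that import. It works with single points, and needs no approximating curves, equicontinuity or integral equation.

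For the converse in Theorem~\ref{thm:gd}, \citet{corridor} expand the flow to second order in $h$, read off $Hg=0$, and apply the Hessian criterion. All three steps are removed here.

\textbf{The proof through the eikonal equation.} By symmetry of the Hessian, $Hg=\frac12\nabla\|g\|^2$. On a connected $U$, the condition $Hg=0$ therefore says that $\|g\|$ is constant. \citet[Lemma~2.2]{cc} showed, without ODE theory, that a differentiable function with $\|g\|=1$ has a straight gradient line through every point. This is the closest precedent for Lemma~\ref{lem:line}, and it needs only one derivative.

Its proof is longer. As presented by \citet[Lemma~2]{ignat}, it shows that the maximum and minimum of the function over a ball are Lipschitz in the radius, and differentiates them almost everywhere. It then proves that the extremal points are antipodal and identifies the gradient on the diameter joining them. \citet{le} extend the result to uniformly convex Banach spaces by a transfinite sequence of small steps. Our argument uses $Hg=0$ directly and needs none of these steps, nor the symmetry of $H$.

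\textbf{The continuation device.} Allowing an error proportional to $\varepsilon$ and going to the last admissible time is a standard idea. It is used to prove the mean value inequality \citep[Section~8.5]{dieudonne}, and in the theory of invariant sets that began with \citet{nagumo}. We claim only its application to corridors through the two bounds \eqref{eq:tube}.

\section{Conclusion}

Both characterizations of corridors follow from the chain rule, the constancy of functions with zero derivative, and the compactness of closed bounded sets in Euclidean space. For the Hessian criterion, our proof is simpler than those known to us when the construction of the flow is counted as part of the proof. When it is not counted, Lemma~\ref{lem:line} can be skipped and only the classical identity \eqref{eq:acc} remains; we have found nothing shorter. The characterization through gradient descent is simpler than the original on either count.

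\end{document}
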